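\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\gcr}{\mathrm{gcr}}
\newcommand{\mlt}{\mathrm{mlt}}
\newcommand{\wmlt}{\mathrm{wmlt}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\PSD}{\mathrm{PSD}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\LG}{\mathcal{L}_G}
\newcommand{\KG}{\mathcal{K}_G}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}

\title{An elementary proof of the kernel characterization of thresholds
for colored Gaussian graphical models}
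\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The amount of data needed to fit a colored Gaussian graphical model is measured
by its maximum likelihood threshold, its weak threshold and its generic
completion rank. Homs, Kuznetsova and Stolz characterize all three by asking
which matrices with the pattern of the graph annihilate the data. We prove their
theorem directly from the definitions in about a page. Once the scale is
optimized out, existence of the estimator follows from the extreme value
theorem, with no use of concavity, cone duality or asymptotics of the
likelihood. The generic completion rank is handled over the reals by
differentiating a polynomial relation. We also compute the thresholds of several
colored cycles by hand, and find that the conjectured value for odd cycles is
incorrect.
\end{abstract}

\section{Introduction}

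A Gaussian graphical model prescribes zeros in the inverse of a covariance
matrix \cite{Dempster}. A colored model also prescribes equalities among the
remaining entries \cite{HL}. With fewer observations than variables, the maximum
likelihood estimator (MLE) may fail to exist, and one wants to know how many
observations suffice.

For uncolored graphs, Buhl \cite{Buhl} gave combinatorial bounds, Uhler
\cite{Uhler} introduced an algebraic relaxation, and Gross and Sullivant
\cite{GS} linked it to rigidity. Blekherman and Sinn \cite{BS} described both
the threshold and its relaxation by conditions on kernels. The main theorem of
Homs, Kuznetsova and Stolz \cite[Theorem 3.4]{HKS} extends this description to
colored graphs and to the weak threshold. It is Theorem~\ref{thm:main} below.

The statistical part of the theorem rests on a criterion for existence of the
MLE. In \cite{BS,HKS} it is obtained from the theorem equating existence with
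positive definite completability, followed by duality of convex cones. The more
direct arguments in \cite[Proposition 3]{FL}, \cite[Lemma 3.9]{BDGNST} and
\cite[Theorem 2.1]{BGT} use concavity to pass to rays issuing from a fixed
positive definite matrix, and then estimate the likelihood along those rays. For
the algebraic part, \cite{BS,HKS} work with the complex variety of low rank
matrices, its tangent spaces, and generic smoothness.

This paper offers the following.
\begin{itemize}
\item A proof of the full theorem that needs none of these tools. It consists of
Lemma~\ref{lem:mle}, Lemma~\ref{lem:jacobi} and the three paragraphs after
Theorem~\ref{thm:main}. The main saving is that maximizing the likelihood
amounts to maximizing the rational function $\det K/\langle S,K\rangle^m$ on a
compact set. The kernel condition says precisely that its denominator has no
zero there.
\item Short consequences, which the main proof does not use. We recover the two
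other forms of the theorem \cite[Theorems 3.6 and 3.21]{HKS}, verify
\cite[Proposition 3.15]{HKS} without computer algebra, and disprove
\cite[Conjecture 3.27]{HKS} for every odd cycle length.
\end{itemize}

\section{MLE existence for colored Gaussian graphical models}

\subsection{Models and thresholds}

Write $\Sym(m)$, $\PSD(m)$ and $\PD(m)$ for the real symmetric, positive
semidefinite and positive definite $m\times m$ matrices, and $\Sym(m,n)$ for the
symmetric matrices of rank at most $n$. We use the inner product
$\langle A,B\rangle=\tr(AB)$.

Let $G$ be a graph on $[m]$ whose vertices and edges are colored, with no color
used for both. The space $\LG$ consists of the matrices $K=(k_{ij})\in\Sym(m)$
that vanish at non-edges, have equal diagonal entries at vertices of equal
color, and have equal entries at edges of equal color. The concentration
matrices of the model form the cone $\KG=\LG\cap\PD(m)$. Until
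Section~\ref{sec:cycles}, we use only that $\LG$ is a linear space containing
the identity $I$.

Let the columns of $X\in\R^{m\times n}$ be $n\ge1$ independent observations from
a centered nondegenerate Gaussian distribution. The law of $X$ has the same null
sets as Lebesgue measure. Put $S=\frac1nXX^t$. The \emph{MLE exists} if
\[
\ell_S(K)=\log\det K-\langle S,K\rangle
\]
attains a maximum on $\KG$.

\begin{definition}
The \emph{maximum likelihood threshold} $\mlt(G)$ is the least $n$ for which the
MLE exists almost surely. The \emph{weak threshold} $\wmlt(G)$ is the least $n$
for which it exists with positive probability.
\end{definition}

The following term is borrowed from rigidity theory, as in \cite{BDGNST}.

\begin{definition}
A \emph{stress} of $X$ is a nonzero $K\in\LG$ with $KX=0$, that is, with
$\mathrm{im}(X)\subset\ker(K)$. Let $\U_n$ be the set of $X\in\R^{m\times n}$
with no stress, and $\U_n^+\supset\U_n$ the set of those with no positive
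semidefinite stress.
\end{definition}

\subsection{Existence of the MLE by rescaling}

Every nonzero matrix in $\LG\cap\PSD(m)$ is a positive multiple of a point of
the compact set
\[
\Delta=\{K\in\LG\cap\PSD(m):\tr K=1\}.
\]

\begin{lemma}\label{lem:mle}
The MLE exists if and only if $X\in\U_n^+$.
\end{lemma}

\begin{proof}
If $K_0$ is a positive semidefinite stress, then adding $K_0$ to any $K\in\KG$
strictly increases $\det K$ and leaves $\langle S,K\rangle$ unchanged. So there
is no maximum.

If there is no such stress, then
$\langle S,K\rangle=\frac1n\|K^{1/2}X\|_F^2>0$ for all $K\in\Delta$. Hence
\[
h(K)=\frac{\det K}{\langle S,K\rangle^m}
\]
is continuous on $\Delta$ and has a maximizer $K^*$, which is positive definite
because $h(I/m)>0$. The points of $\KG$ are the matrices $tK$ with $t>0$ and
$K\in\Delta\cap\PD(m)$. For each such $K$,
\[
\max_{t>0}\ell_S(tK)=\log h(K)+m\log m-m,
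\]
attained at $t=m/\langle S,K\rangle$. So a multiple of $K^*$ maximizes $\ell_S$.
\end{proof}

\begin{remark}
The statement of Lemma~\ref{lem:mle} is known \cite[Theorem 2.1]{BGT}, and its
first half is the usual argument. Optimizing out a scale factor is a familiar
statistical device, used for Gaussian group models in \cite{AKRS}. Its benefit
here is that singular and unbounded $K$ require no analysis.
\end{remark}

\section{An elementary algebraic approach to ML thresholds}

\subsection{Algebraic relaxation and the kernel characterization}

Fix a basis $K_1,\dots,K_d$ of $\LG$ and let
$\pi_G(M)=(\langle M,K_1\rangle,\dots,\langle M,K_d\rangle)$ for $M\in\Sym(m)$.

\begin{definition}
The \emph{generic completion rank} $\gcr(G)$ is the least $n$ with
$\dim\pi_G(\Sym(m,n))=d$. As usual, the dimension is that of the Zariski
closure, so the condition means that no nonzero polynomial vanishes on
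$\pi_G(\Sym(m,n))$.
\end{definition}

We need Jacobi's criterion. To leave nothing hidden we include a proof, which
follows the classical one in \cite[Section 3.10]{Humphreys}.

\begin{lemma}\label{lem:jacobi}
Polynomials $q_1,\dots,q_d\in\R[x_1,\dots,x_N]$ are algebraically independent if
and only if their gradients are linearly independent at some point of $\R^N$.
\end{lemma}

\begin{proof}
By considering $d\times d$ minors, the second condition is linear independence
over the field $\R(x)$. Suppose that a list $B$ of polynomials is algebraically
independent and that $(B,p)$ is not. Choose a nonzero relation $f(B,p)=0$ of
least degree in the last variable $z$. This degree is positive, and minimality
gives $(\partial_zf)(B,p)\neq0$. By the chain rule,
\begin{equation}\label{eq:span}
\nabla p\in\mathrm{span}_{\R(x)}\{\nabla b:b\in B\}.
\end{equation}
If the $q_i$ are dependent, apply \eqref{eq:span} to their shortest dependent
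initial segment. If they are independent, extend them by variables to a
transcendence basis $B$ of $\R(x)$. By \eqref{eq:span}, the $N$ gradients of its
members span all the unit vectors $\nabla x_j$, so they are linearly
independent.
\end{proof}

A property holds for \emph{generic} $X$ if it holds outside the zero set of a
nonzero polynomial.

\begin{theorem}[{\cite[Theorem 3.4]{HKS}}]\label{thm:main}
For every colored graph $G$ on $[m]$:
\begin{enumerate}
\item $\gcr(G)$ is the least $n$ for which $\U_n$ is nonempty;
\item $\mlt(G)$ is the least $n$ for which a generic matrix lies in $\U_n^+$;
\item $\wmlt(G)$ is the least $n$ for which $\U_n^+$ is nonempty.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The elements of $\Sym(m,n)$ are the matrices $XDX^t$ with
$X\in\R^{m\times n}$ and $D$ diagonal. A polynomial vanishing at every $XX^t$
vanishes at $XDX^t$ whenever $D$ has positive diagonal, and hence for all
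diagonal $D$. So $\dim\pi_G(\Sym(m,n))=d$ if and only if the polynomials
$q_i(X)=\langle XX^t,K_i\rangle$ are algebraically independent. Since
\[
\sum_i\lambda_i\nabla q_i(X)=2\Big(\sum_i\lambda_iK_i\Big)X,
\]
their gradients are independent at $X$ exactly when $X\in\U_n$. Apply
Lemma~\ref{lem:jacobi}.

(2) By Lemma~\ref{lem:mle}, the MLE fails to exist exactly on
\[
Z=\R^{m\times n}\setminus\U_n^+=\{X:KX=0\text{ for some }K\in\Delta\}.
\]
Projections of semialgebraic sets are semialgebraic (Tarski--Seidenberg,
\cite[Theorem 2.2.1]{BCR}), so $Z$ is described by the signs of finitely many
nonzero polynomials. Either $Z$ lies in the zero set of their product, or it
contains a point near which all these signs are constant, and hence a ball.
Thus $Z$ is null if and only if a generic $X$ avoids it.

(3) The set $Z$ is closed because $\Delta$ is compact. So $\U_n^+$ is open, and
it has positive probability if and only if it is nonempty.
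\end{proof}

\begin{remark}
The identity behind the gradient formula also appears in \cite{FL,HKS}. For
uncolored graphs, Gross and Sullivant \cite[Section 2]{GS} apply Jacobi's
criterion to the complex Gram parametrization. The Tarski--Seidenberg theorem
serves only to strengthen ``almost every'' to ``generic'' in (2).
\end{remark}

\begin{corollary}\label{cor:order}
$\wmlt(G)\le\mlt(G)\le\gcr(G)\le m$.
\end{corollary}

\begin{proof}
The set $\U_n\subset\U_n^+$ is Zariski open, since it is defined by injectivity
of the linear map $K\mapsto KX$ on $\LG$. Moreover, $I\in\U_m$.
\end{proof}

For $n\le m$, let $\V_n$ be the set of $V\in\R^{m\times(m-n)}$ such that
$VAV^t\notin\LG$ for every nonzero $A\in\Sym(m-n)$. Define $\V_n^+$ in the same
way with $\PSD(m-n)$.

\begin{corollary}[{\cite[Theorem 3.6]{HKS}}]
Theorem~\ref{thm:main} holds with $\V_n,\V_n^+$ in place of $\U_n,\U_n^+$.
\end{corollary}

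\begin{proof}
As in \cite{HKS}, we pass to orthogonal complements. Let $X$ and $V$ have full
column rank and satisfy $X^tV=0$. Then $A\mapsto VAV^t$ is a linear bijection
onto $\{K\in\Sym(m):KX=0\}$ that preserves semidefiniteness in both directions.
So $X\in\U_n$ if and only if $V\in\V_n$, and likewise for $\U_n^+$ and $\V_n^+$.
Full rank is no restriction. Enlarging $\mathrm{im}(X)$ creates no stress, and
if $Va=0$ with $a\ne0$, then $A=aa^t$ shows that $V\notin\V_n^+$. This gives (1)
and (3).

For (2), use the coordinates
\[
X=\begin{pmatrix}I\\ C\end{pmatrix}P,\qquad
V=\begin{pmatrix}-C^t\\ I\end{pmatrix}Q,\qquad P,Q\text{ invertible},
\]
which cover open sets of full measure. The conditions $X\in\U_n^+$ and
$V\in\V_n^+$ are the same condition on $C$. By Fubini's theorem, one holds
almost everywhere if and only if the other does. Both are semialgebraic, so
``almost every'' again means ``generic''.
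\end{proof}

\subsection{Matrix completions}

Let $T_X=\{XH^t+HX^t:H\in\R^{m\times n}\}$. As a space of quadratic forms, this
is the degree two part $\langle X_1,\dots,X_n\rangle_2$ of the ideal generated
by the columns of $X$, read as linear forms. Substituting the next statement
into Theorem~\ref{thm:main} gives \cite[Theorem 3.21]{HKS}.

\begin{proposition}
We have $X\in\U_n$ if and only if $T_X+\LG^\perp=\Sym(m)$. Moreover, the
following are equivalent:
\[
\text{\rm(a) } X\in\U_n^+;\qquad
\text{\rm(b) } \pi_G(S)\in\pi_G(\PD(m));\qquad
\text{\rm(c) } T_X+\LG^\perp\text{ meets }\PD(m).
\]
\end{proposition}

\begin{proof}
Since $\langle K,XH^t+HX^t\rangle=2\tr(H^tKX)$, the stresses of $X$ are the
nonzero matrices orthogonal to $T_X+\LG^\perp$. This proves the first claim. It
also shows that (c) implies (a), because a positive definite matrix is not
orthogonal to any nonzero positive semidefinite matrix. If (a) holds, $\ell_S$
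has a maximizer $\hat K$. Its gradient $\hat K^{-1}-S$ at that point lies in
$\LG^\perp=\ker\pi_G$, which gives (b). Finally, (b) implies (c) because
$S\in T_X$.
\end{proof}

Thus the description of MLE existence by the cone of sufficient statistics
$\pi_G(\PD(m))$, an input to the proofs in \cite{BS,HKS}, is here a consequence.

\subsection{Colored cycles}\label{sec:cycles}

We identify $K$ with the form $y^tKy$. A positive semidefinite stress of one
observation $x\in\R^m$ is then a nonzero nonnegative form in $\LG$ that vanishes
at $y=x$.

The graphs $G_9,G_{11},G_{14},G_{17}$ of \cite[Table 2]{Uhler} are colored
$4$-cycles. All four impose $k_{13}=k_{24}=0$ and $k_{22}=k_{44}$. The graph
$G_{17}$ imposes nothing else, while the others add
\[
G_9:\ k_{12}=k_{14};\qquad
G_{11}:\ k_{11}=k_{33},\ k_{14}=k_{23};\qquad
G_{14}:\ k_{11}=k_{33}.
\]
In \cite{HKS}, their thresholds are found by computing elimination ideals and
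sums of squares. For $G_{11}$, $G_{14}$ and $G_{17}$, the lower bound was
already noted by Forbes and Lauritzen \cite[Sections 4.2 and 5]{FL}, using an
example of Jensen. The form $Q_{11}$ below is their null vector, up to a sign
change, written as a square.

\begin{proposition}[{\cite[Proposition 3.15]{HKS}}]
Each of these four graphs has $\wmlt(G)=\mlt(G)=\gcr(G)=2$.
\end{proposition}

\begin{proof}
Let $x_3\ne0$, put $\alpha=x_1+ix_3$ and $\beta=x_2-ix_4$, and consider
\begin{align*}
Q_9&=(x_3y_2-x_2y_3)^2+(x_3y_4-x_4y_3)^2,\\
Q_{11}&=|\beta(y_1+iy_3)-\alpha(y_2-iy_4)|^2\\
&=|\beta|^2(y_1^2+y_3^2)+|\alpha|^2(y_2^2+y_4^2)
-2\,\mathrm{Re}\big[\beta\bar\alpha\big(y_1y_2-y_3y_4+i(y_1y_4+y_2y_3)\big)\big].
\end{align*}
Both forms are nonzero, nonnegative and vanish at $x$. Also
$Q_9\in\mathcal L_{G_9}$ and
$Q_{11}\in\mathcal L_{G_{11}}\subset\mathcal L_{G_{14}}\subset\mathcal L_{G_{17}}$.
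Hence $\wmlt(G)\ge2$.

Now let $X=(e_1+e_2,\ e_1+e_3)$, and let $K\in\mathcal L_{G_{17}}$ satisfy
$KX=0$. The first three columns of $K$ are $v,-v,-v$ for some $v$. From
$k_{13}=k_{31}=k_{42}=0$ we get $v_1=v_3=v_4=0$, and $v_2=k_{12}=-v_1=0$. As
$k_{44}=k_{22}$, we have $K=0$. So $\gcr(G)\le2$ for all four graphs, and
Corollary~\ref{cor:order} finishes the proof.
\end{proof}

The next statement is contained in \cite[Propositions 3.25 and 3.26]{HKS},
except for the value of $\mlt(G)$ at odd $m$. That value is conjectured there to
be $1$, although the table of colored $3$-cycles in \cite{HKS} already lists $2$
for $m=3$.

\begin{proposition}
Let $G$ be an $m$-cycle, $m\ge3$, with one vertex color and pairwise distinct
edge colors. Then $\wmlt(G)=1$ and $\gcr(G)=2$. Furthermore, $\mlt(G)=1$ if $m$
is even and $\mlt(G)=2$ if $m$ is odd.
\end{proposition}

\begin{proof}
Indices are taken modulo $m$, and $\mathbf 1$ is the all-ones vector. If
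$K\in\LG$ and $Ke_1=0$, then $k_{12}$ and the whole diagonal vanish. So
$e_1\in\U_1^+$. If also $K\mathbf 1=0$, then $k_{j-1,j}+k_{j,j+1}=0$ for all
$j$, and $K=0$. So $(e_1,\mathbf 1)\in\U_2$, whereas $\U_1$ is empty because
$d=m+1>m$.

For even $m$ we follow \cite{HKS}. If $Kx=0$, then
$0=\sum_j(-1)^jx_j(Kx)_j=k_{11}\sum_j(-1)^jx_j^2$. A stress of a generic $x$
therefore has zero diagonal and is not positive semidefinite.

For odd $m$, the system $w_{j-1}+w_j=x_j^2$ has a unique solution $w$, since a
solution of the homogeneous system must alternate in sign. At $x=\mathbf 1$ all
$w_j$ equal $\frac12$, so all $w_j$ and $x_j$ are positive on a neighborhood of
$\mathbf 1$. There the form
\[
\sum_j w_j\Big(\frac{y_j}{x_j}-\frac{y_{j+1}}{x_{j+1}}\Big)^2
\]
is supported on the cycle, has all diagonal entries equal to $1$, and vanishes
at $x$. It is a positive semidefinite stress on an open set of observations, so
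$1<\mlt(G)\le\gcr(G)=2$.
\end{proof}

\section{Discussion}

The equation $KX=0$ has two readings in terms of the function
$X\mapsto\tr(X^tKX)$. For arbitrary $K$ it says that $X$ is a critical point,
and this governs $\gcr(G)$. For positive semidefinite $K$ it says that $X$ is a
zero, and this governs $\mlt(G)$ and $\wmlt(G)$. The proof of
Theorem~\ref{thm:main} uses one lemma for each reading. It does not provide an
efficient way to decide whether $\U_n^+$ has full measure.

\begin{itemize}
\item \textbf{Direction for future work 1.} The existence half of
Lemma~\ref{lem:mle} applies to any closed cone in $\PSD(m)$ containing $I$,
convex or not. Use it to bound the thresholds of nonlinear models.
\item \textbf{Direction for future work 2.} Find a combinatorial description of
the colored graphs with $\mlt(G)=1$.
\end{itemize}

\end{document}
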